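\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{iopams}
\usepackage{amsmath}
\usepackage{dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\textrm{d}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title[Closed Forms of Ingham--Siegel Integrals]{Real Ingham--Siegel Integrals with Overlapping Minors: Classification of the Closed Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Averages in the Wishart model and in its algebraic generalizations lead to Ingham--Siegel integrals which contain additional powers of minors. We determine which of them have a closed form as functions of the exponents. By this we mean a rational function times finitely many arbitrary functions of linear combinations of the exponents or, alternatively, a solution of first order recursions with polynomial coefficients. We consider real, non--singular Wishart matrices of any dimension, with any fixed number of degrees of freedom and any correlations, and minors on arbitrary subspaces. A closed form exists if and only if the subspaces are, after whitening, spanned by subsets of one orthonormal basis, and these subsets form a totally balanced family. The integral is then a product of gamma functions whose powers are the values of a M\"obius function, and we give its exact domain of convergence. We exclude all other cases by an asymptotic analysis for two subspaces and by counting poles for a ring of overlapping minors.
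\end{abstract}

\vspace{2pc}
\noindent{\it Keywords}: random matrix theory, Wishart model, Ingham--Siegel integral, principal minors, totally balanced families

\section{Introduction}
\label{sec1}

The Ingham--Siegel integral~\cite{Ingham,Siegel} normalizes the Wishart distribution~\cite{Wishart} and is a standard tool of Random Matrix Theory~\cite{Fyodorov}. Many observables, such as generalized variances, likelihood ratios and diagonal elements of inverse covariance matrices, are products of powers of minors. Their joint moments are thus Ingham--Siegel integrals with additional minors in the integrand. The study of these integrals goes back to Wilks~\cite{Wilks}. Nested minors give products of gamma functions~\cite{Wilks,Gindikin,GOR1}. So do certain combinations of minors attached to decomposable graphs~\cite{LM} and, without correlations, the partial correlations along a vine~\cite{BC,Joe,LKJ}. Two disjoint, correlated minors give a hypergeometric function of matrix argument~\cite{GOR2}. Recently, recursions for several disjoint minors~\cite{GO} and multiple series for minors on arbitrary subspaces~\cite{Zhao} were found. To our knowledge, it has not been determined when such an integral reduces to a product.

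Guhr and Schell~\cite{GS} met this question in a doubly correlated algebraic generalization of the Wishart model. The second matrix moment required an integral with two minors which overlap, but are not nested. They extended Siegel's recursion and obtained a product of gamma functions. They also observed that the third moment is far more involved, and asked how far their approach reaches.

Here, we classify the closed forms for all real, non--singular Wishart matrices and all finite families of minors, with the exponents as free variables. Two conditions are necessary and sufficient. The first is geometric: after whitening, the projectors onto the subspaces on which the minors are taken must commute. The second is combinatorial: the resulting index sets must be totally balanced, which means that they contain no cycle of a certain kind. If both hold, Siegel's recursion works in a suitable order and gives one formula for all cases. If either fails, there is no product formula by any method. This remains so for a single value of the number of degrees of freedom, with a rational prefactor, and with arbitrary functions in place of the gamma functions. In particular, the product of two diagonal elements of the inverse matrix which occurs in Ref.~\cite{GS} has a closed form for free powers, while a product of three has none.

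Sufficiency is the easier half. It combines Siegel's recursion with a theorem of Brouwer and Kolen~\cite{BK,AF}, and the independent beta variables which appear are of the type known from vines~\cite{Joe,LKJ}. Our main contribution is necessity, for which no particular method of integration may be assumed.

In Sec.~\ref{sec2}, we define the integrals and the notion of a closed form. In Sec.~\ref{sec3}, we evaluate the integrals for totally balanced families. In Sec.~\ref{sec4}, we exclude all other cases and state the classification. Section~\ref{sec5} contains our conclusions, and two technical steps are carried out in the Appendix.

\section{Generalized Ingham--Siegel Integrals and Closed Forms}
\label{sec2}

We introduce the integrals in Sec.~\ref{sec21}. In Sec.~\ref{sec22}, we define closed forms and reduce their study to two exponents. The combinatorial notions follow in Sec.~\ref{sec23}.

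\subsection{Joint Moments of Minors}
\label{sec21}

All matrices are real, and the dagger denotes the transpose. For a positive definite $N\times N$ matrix $R$ and $q>(N-1)/2$, the Ingham--Siegel integral reads
\begin{align}
 \int_{S>0}\exp(-\tr SR)\,{\det}^{q-(N+1)/2}S\,\dd[S] &= \frac{\Gamma_N(q)}{{\det}^qR}\ , \label{IS}\\
 \Gamma_p(w) &= \pi^{p(p-1)/4}\prod_{l=0}^{p-1}\Gamma(w-l/2)\ ,
\end{align}
with $\Gamma_0=1$. The normalized integrand is the Wishart distribution with $2q$ degrees of freedom. We call $q$ its parameter and denote the average by angular brackets. Let $F_1,\ldots,F_m$ be fixed $N\times p_i$ matrices of rank $p_i$. We study
\begin{align}
 \cM(a) &= \left\langle\prod_{i=1}^m{\det}^{a_i}(F_i^\dagger SF_i)\right\rangle \label{M}
\end{align}
as a function of $a=(a_1,\ldots,a_m)$, at fixed $q$, $R$ and $F_i$. Principal minors are the case in which the columns of the $F_i$ are standard basis vectors. By H\"older's inequality, $\cM$ is finite in a neighborhood of the closed orthant $a_i\ge0$. Its logarithm is convex and real analytic in the interior of the domain of convergence.

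Let $V_i$ be the column space of $R^{-1/2}F_i$, and let $S_V$ be the compression of $S$ to a subspace $V$, written in an orthonormal basis. The substitution $S\to R^{-1/2}SR^{-1/2}$ yields
\begin{align}
 \cM(a) &= \prod_{i=1}^m{\det}^{a_i}(F_i^\dagger R^{-1}F_i)\;\left\langle\prod_{i=1}^m{\det}^{a_i}S_{V_i}\right\rangle_{R=\one}\ . \label{white}
\end{align}
The prefactor is an exponential in $a$ and irrelevant for our question. Until Sec.~\ref{sec45}, we drop it and put $R=\one$. The distribution is then orthogonally invariant. For $I\subseteq[N]=\{1,\ldots,N\}$, we write $S_I$ for the principal submatrix.

We use two standard factorizations~\cite{Muirhead}, both of which are changes of variables in Eq.~\eqref{IS} and hold for real $q$.
\begin{enumerate}
\item[(F1)] Let $B\subset[N]$. The matrices $S_B$, $Z=S_B^{-1/2}S_{BB^c}$ and $W=S_{B^c}-Z^\dagger Z$ are independent. The elements of $Z$ are independent centered Gaussians, and $S_B$ and $W$ are Wishart with parameters $q$ and $q-|B|/2$. For $J\subseteq B^c$ we have $\det S_{B\cup J}=\det S_B\det W_J$.
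\item[(F2)] Partition $[N]$ into blocks and write $S=YCY^\dagger$, where the block diagonal matrix $Y$ consists of the Cholesky factors of the diagonal blocks of $S$. These blocks are Wishart with parameter $q$, independent of each other and of $C$. The matrix $C>0$ has unit matrices as diagonal blocks, and its density is proportional to ${\det}^{q-(N+1)/2}C$.
\end{enumerate}

\subsection{Two Notions of a Closed Form}
\label{sec22}

We say that $\cM$ is of \emph{product type} if, on some non--empty open set of exponents on which it is finite,
\begin{align}
 \cM(a) &= Q(a)\prod_{l=1}^r f_l(\ell_l(a)) \label{prod}
\end{align}
with a rational function $Q$, real linear forms $\ell_l$ and arbitrary functions $f_l$ of one variable. This includes all products and ratios of gamma functions, Barnes functions, exponentials and trigonometric functions with linear arguments.

We say that $\cM$ is of \emph{recursion type} if, for every $i$, there are polynomials $Q_i\neq0$ and $\widetilde Q_i$ with
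\begin{align}
 Q_i(a)\,\cM(a+e_i) &= \widetilde Q_i(a)\,\cM(a) \label{rec}
\end{align}
for all vectors $a$ of non--negative integers, $e_i$ being the $i$--th unit vector. This is the notion of a hypergeometric term used in symbolic summation~\cite{AP}. It only involves the integer moments.

In either case, we say that $\cM$ has a \emph{closed form}. The degree of a rational function is the larger of the total degrees of its reduced numerator and denominator. The following consequence is proven in~\ref{appA}.

\begin{lemma}
\label{lem1}
Let $\cM$ have a closed form. Single out two exponents $x,y$ and view $\cM$ as a function on the quadrant $x,y\ge0$. There is a number $d$ such that one of the following statements holds for all non--negative values of the remaining exponents.
\begin{enumerate}
\item[(A)] $\cD\log\cM$ is rational of degree at most $d$. Here $\cD=D_{\xi_1}\cdots D_{\xi_r}$ is a fixed product of $r\ge2$ derivatives along non--zero vectors $\xi_l$ of the $(x,y)$ plane.
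\item[(B)] $\cM(x+1,y)/\cM(x,y)$ and $\cM(x,y+1)/\cM(x,y)$ are rational of degree at most $d$.
\end{enumerate}
With new $d$ and $\cD$, the statement persists if $\cM$ is multiplied or divided by a fixed number of factors $\Gamma(\alpha x+\beta y+\gamma)$, where $\alpha,\beta$ are fixed non--negative integers and $\gamma$ may depend on the remaining exponents.
\end{lemma}

\subsection{Totally Balanced Families}
\label{sec23}

Let $\cH$ be a family of subsets of $[N]$. A \emph{special cycle} consists of $k\ge3$ members $I_1,\ldots,I_k$ and points $v_1,\ldots,v_k$ such that $v_i$ lies in $I_{i-1}$ and $I_i$, but in no other of these $k$ sets. Indices are read modulo $k$. The family is \emph{totally balanced} if it has no special cycle. This property is preserved when we add the set $[N]$, or delete a point from all members. The intervals of $[N]$ are totally balanced, and so is any union of two chains. The smallest counterexample is the triangle $\{1,2\},\{2,3\},\{1,3\}$.

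A point is a \emph{nest point} if the members containing it are totally ordered by inclusion. We need one combinatorial theorem~\cite{BK,AF}: \emph{every totally balanced family on a non--empty finite set has a nest point.}

\section{Integrals for Totally Balanced Families}
\label{sec3}

In Sec.~\ref{sec31}, we integrate out the row and the column of a nest point. In Sec.~\ref{sec32}, we solve the recursion in a form which does not refer to the order of the steps. Examples and matrix moments are discussed in Sec.~\ref{sec33}.

\subsection{Recursion at a Nest Point}
\label{sec31}

Let $\cH$ contain $[N]$. For real exponents $a_I$, $I\in\cH$, and any $J\subseteq[N]$, we put
\begin{align}
 \cI_\cH(a) &= \int_{S>0}\exp(-\tr S)\prod_{I\in\cH}{\det}^{a_I}S_I\;\frac{\dd[S]}{{\det}^{(N+1)/2}S}\ ,\qquad
 w_J=\sum_{I\in\cH,\ I\supseteq J}a_I\ . \label{I}
\end{align}
The parameter $q$ is now part of $a_{[N]}$, so that $\cM=\cI_\cH/\Gamma_N(q)$. If sets coincide, we add their exponents.

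Let $v$ be a nest point. Denote the members containing it by $I_1\subset\cdots\subset I_r=[N]$, and put $n_j=|I_j|$ and $A_j=w_{I_j}$. Let $S'$ be $S$ without row and column $v$. We order its indices such that every $I_j\setminus\{v\}$ is an initial segment, and use the Cholesky decomposition $S'=YY^\dagger$. We write the off--diagonal part of column $v$ as $Yz$, and $S_{vv}=\sigma+z^\dagger z$ with $\sigma>0$. Then
\begin{align}
 \dd[S]={\det}^{1/2}S'\,\dd[S']\,\dd[z]\,\dd\sigma\ ,\qquad
 \det S_{I_j}=\tau_j\det S'_{I_j\setminus\{v\}}\ ,\qquad
 \tau_j=\sigma+\sum_{l\ge n_j}z_l^2\ .
\end{align}
Hence the integral factorizes. The $S'$ integral is $\cI_{\cH'}$, where $\cH'$ arises from $\cH$ by deleting $v$.

The first $n_1-1$ components of $z$ give $\pi^{(n_1-1)/2}$. The others fall into groups $n_{j-1}\le l<n_j$ of squared length $\tau_{j-1}-\tau_j$. We introduce polar coordinates in each group, and the variables $\tau_1>0$ and $\beta_j=\tau_j/\tau_{j-1}\in(0,1)$. The remaining weight becomes
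\begin{align}
 \pi^{(N-1)/2}\,\textrm{e}^{-\tau_1}\tau_1^{A_1-(n_1+1)/2}\,\dd\tau_1
 \prod_{j=2}^r\frac{\beta_j^{A_j-(n_j+1)/2}(1-\beta_j)^{(n_j-n_{j-1})/2-1}}{\Gamma((n_j-n_{j-1})/2)}\,\dd\beta_j\ . \label{weight}
\end{align}
It is integrable if and only if $A_j>(n_j-1)/2$ for all $j$. With $\gamma_p(w)=\Gamma_p(w)/\Gamma_{p-1}(w)=\pi^{(p-1)/2}\Gamma(w-(p-1)/2)$ for $p\ge1$, and with $n_0=0$ and $\gamma_0=1$, we obtain
\begin{align}
 \cI_\cH(a) &= \cI_{\cH'}(a)\prod_{j=1}^r\frac{\gamma_{n_j}(A_j)}{\gamma_{n_{j-1}}(A_j)}\ . \label{step}
\end{align}
This step only requires that $v$ is a nest point. If $\cH$ is totally balanced, it can be repeated until no index is left.

\subsection{M\"obius Inversion and Final Result}
\label{sec32}

Let $\cH$ be totally balanced. If $v\notin J$, then $w_J$ is the same for $\cH$ and $\cH'$. If $v\in J$, then $w_J=A_j$, where $j$ is the smallest index with $J\subseteq I_j$. By induction, the integral converges if and only if $w_J>(|J|-1)/2$ for all non--empty $J\subseteq[N]$.

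We define
\begin{align}
 \phi_n(w)=\sum_{p=0}^n(-1)^{n-p}\binom{n}{p}\log\Gamma_p(w)\ ,\qquad\textrm{so that}\qquad
 \sum_{J\subseteq I}\phi_{|J|}(w)=\log\Gamma_{|I|}(w)\ . \label{phi}
\end{align}
Restricting the last sum to the sets $J$ which contain a given point of $I$ yields $\log\gamma_{|I|}(w)$. The logarithm of the product in Eq.~\eqref{step} is therefore the sum of $\phi_{|J|}(w_J)$ over all $J\ni v$. Induction gives
\begin{align}
 \log\cI_\cH(a) &= \sum_{J\subseteq[N]}\phi_{|J|}(w_J)\ . \label{boolean}
\end{align}
Let $\cL$ be the set of all intersections of members of $\cH$, ordered by inclusion, and let $\mu$ be its M\"obius function. Every $J$ has a smallest superset $\overline J$ in $\cL$, and $w_J=w_{\overline J}$. For $J\in\cL$, let $\chi_J(w)$ be the sum of $\phi_{|J'|}(w)$ over all $J'$ with $\overline{J'}=J$. By Eq.~\eqref{phi}, the $\chi_J(w)$ with $J\subseteq I$ add up to $\log\Gamma_{|I|}(w)$ for every $I\in\cL$. M\"obius inversion determines $\chi_J$, and Eq.~\eqref{boolean} is the sum of the $\chi_J(w_J)$. We arrive at the following result.

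\begin{theorem}
\label{thm1}
Let $\cH$ be totally balanced and contain $[N]$. The integral~\eqref{I} converges if and only if $w_J>(|J|-1)/2$ for all non--empty $J\in\cL$. In this case,
\begin{align}
 \cI_\cH(a) &= \prod_{\substack{I,J\in\cL\\ I\subseteq J}}\Gamma_{|I|}(w_J)^{\mu(I,J)}\ . \label{main}
\end{align}
Under the normalized integrand, the minors $\det S_I$, $I\in\cH$, are monomials in independent gamma and beta variables, namely the $\tau_1$ and $\beta_j$ of the successive steps.
\end{theorem}

\subsection{Examples and Matrix Moments}
\label{sec33}

A chain of sets gives the formula for nested minors~\cite{Wilks,Gindikin}. The family of all intervals gives
\begin{align}
 \cI_\cH(a) &= \prod_{i=1}^N\Gamma(w_{\{i\}})\prod_{i<j}\sqrt\pi\,\frac{\Gamma(w_{[i,j]}-(j-i)/2)}{\Gamma(w_{[i,j]}-(j-i-1)/2)}\ ,
\end{align}
which also follows from Ref.~\cite{Joe}. It has $N(N+1)/2$ free exponents, the largest number possible for a totally balanced family~\cite{Anstee}.

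The diagonal elements of the inverse are $[S^{-1}]_{ii}=\det S_{[N]\setminus\{i\}}/\det S$. For two of them, $\cL$ has four elements. With $c=q-(N-1)/2$, Eq.~\eqref{main} gives, where the average exists,
\begin{align}
 \left\langle[S^{-1}]_{11}^x[S^{-1}]_{22}^y\right\rangle &= \frac{\Gamma(c+1/2-x)\,\Gamma(c+1/2-y)\,\Gamma(c-x-y)}{\Gamma(c)\,\Gamma(c+1/2)\,\Gamma(c+1/2-x-y)}\ . \label{two}
\end{align}
For $q=L-K/2$, the cases $(x,y)=(2,0)$ and $(1,1)$ reproduce the integrals $\Psi_d$ and $\Psi_p$ of Ref.~\cite{GS}, up to their normalization.

The recursion also yields matrix moments. \emph{Under the normalized integrand of Theorem~\ref{thm1}, the average of any polynomial in the elements of $S$ and of the $S_I^{-1}$, $I\in\cH$, is a rational function of the exponents, provided all $w_J$ are sufficiently large.} To see this, we absorb the determinants in the denominator by integer shifts of the exponents. This changes Eq.~\eqref{main} by a rational factor and leaves a polynomial in $S$. We then average at fixed $S'$. The distribution of $z$ is invariant under rotations within each group of components, and the moments of $\sigma$ and of the squared lengths of the groups are rational in the exponents by Eq.~\eqref{weight}. The rotational average is a polynomial in the matrices $Y^{(j)}Y^{(j)\dagger}$, where $Y^{(j)}$ collects the columns of $Y$ in one group. These matrices are differences of expressions $S'_{\cdot J}(S'_J)^{-1}S'_{J\cdot}$ with $J\in\cH'$ or $J$ empty. The statement follows by induction.

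The algebraic model of Ref.~\cite{GS} is obtained by drawing a $K\times N$ matrix $X$ from a Gaussian with covariance $(M/2)\,\Xi^{1/2}S^{-1}\Xi^{1/2}\otimes\Sigma$, where $S$ is Wishart with parameter $L-K/2$. We may instead draw $S$ from any of the ensembles above, which have up to $N(N+1)/2$ shape parameters. By Wick's theorem, every matrix moment of $XX^\dagger/N$ is then rational in these parameters if the $w_J$ are large enough, and it is computed by the recursion.

\section{Absence of Closed Forms in All Other Cases}
\label{sec4}

Throughout Secs.~\ref{sec41} to~\ref{sec44}, we assume that $\cM$ has a closed form. In Sec.~\ref{sec41}, we show that the $V_i$ are coordinate subspaces in one orthonormal basis. In Sec.~\ref{sec42}, we reduce a special cycle to a ring of blocks. We bound the number of poles of certain rational functions in Sec.~\ref{sec43}, and show in Sec.~\ref{sec44} that the bound is violated. The results are collected in Sec.~\ref{sec45}.

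\subsection{Two Subspaces and Large Exponents}
\label{sec41}

We keep two subspaces $V_1,V_2$ with exponents $x,y>0$ and put all other exponents to zero. Consider
\begin{align}
 \Psi_t(x,y) &= \frac1t\log\cM(tx,ty)-(p_1x+p_2y)\log t\ ,\\
 \varphi(S) &= -\tr S+x\log\det S_{V_1}+y\log\det S_{V_2}\ .
\end{align}
After the rescaling $S\to tS$, the integrand is $\exp(t\varphi(S))\,{\det}^{q-(N+1)/2}S$. The function $\exp\varphi$ is bounded and continuous on the closed cone, and integrable with this weight. Since $L^t$ norms converge to the supremum,
\begin{align}
 \lim_{t\to\infty}\Psi_t(x,y) &= \Psi(x,y)=\max_{S\ge0}\varphi(S)\ .
\end{align}
The $\Psi_t$ are convex, hence the convergence is locally uniform.

By Jordan's decomposition of a pair of subspaces, $\mathbb{R}^N$ is an orthogonal sum of lines and planes which are invariant under both projectors. In each plane, $V_1$ and $V_2$ are spanned by unit vectors $u_1,u_2$ at an angle $\omega\in(0,\pi/2)$. The projectors commute if and only if there are no planes. The function $\varphi$ is concave and invariant under a change of sign of any summand. Thus the maximum is attained at a block diagonal $S$, and $\Psi$ is a sum over the summands. A line contributes $0$ or $w\log w-w$ with $w\in\{x,y,x+y\}$.

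In a plane, let $\theta,\theta'>0$ be the unique solution of
\begin{align}
 \theta+\theta'=\omega\ ,\qquad x\tan\theta=y\tan\theta'\ . \label{theta}
\end{align}
Let $e$ be the unit vector at the angles $\theta$ from $u_1$ and $\theta'$ from $u_2$. At $S=(x+y)ee^\dagger$, the gradient of $\varphi$ in the basis $e,e^\perp$ is diagonal, with the elements $0$ and $\tan\theta\tan\theta'-1<0$. Hence this matrix is a maximizer. The contribution $\psi$ of the plane is analytic and satisfies $\partial_x\psi=\log((x+y)\cos^2\theta)$. From Eq.~\eqref{theta} we find
\begin{align}
 \partial_y\theta=\frac{\tan\theta'}{(x+y)(1+\tan\theta\tan\theta')}\ ,\qquad
 \sin(\theta-\theta')=\frac{y-x}{x+y}\sin\omega\ ,
\end{align}
and, with $\rho=\cos\omega$,
\begin{align}
 \partial_x\partial_y\psi=\frac{\cos\omega}{(x+y)\cos(\theta-\theta')}=\frac{\rho}{\sqrt{\Delta_\rho}}\ ,\qquad
 \Delta_\rho=4xy+\rho^2(x-y)^2\ .
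\end{align}
Altogether,
\begin{align}
 \partial_x\partial_y\Psi &= \frac{\dim(V_1\cap V_2)}{x+y}+\sum_{\textrm{planes}}\frac{\rho}{\sqrt{\Delta_\rho}}\ . \label{mixed}
\end{align}

We now apply Lemma~\ref{lem1}. If $h$ is a non--zero rational function, then $h(tx,ty)$ is, locally uniformly away from finitely many lines, asymptotic to a power of $t$ times a homogeneous rational function. In case (A), we have $\cD\Psi_t=t^{r-1}h(tx,ty)$ with rational $h$. This converges to $\cD\Psi$ in the sense of distributions, so that $\cD\Psi$ is rational. In case (B), convexity implies
\begin{align}
 t^{-p_1}\frac{\cM(tx+1,ty)}{\cM(tx,ty)}=\exp\Big(t\big(\Psi_t(x+1/t,y)-\Psi_t(x,y)\big)\Big)\longrightarrow\exp(\partial_x\Psi)\ .
\end{align}
Thus $\exp(\partial_x\Psi)$ is rational, and so is $\partial_x\partial_y\Psi$. In both cases, a non--zero differential operator $\cD'$ with constant coefficients maps the function~\eqref{mixed} to a rational function.

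For $0<\rho<1$, we have $\Delta_\rho=\ell\ell'$ with two independent linear forms, and different values of $\rho$ give different zero lines. Continuation around $\ell=0$ changes the sign of $\sqrt{\Delta_\rho}$ and of no other root. If there is a plane, we must therefore have $\cD'(\ell\ell')^{-1/2}=0$. This is impossible, because the derivatives $\partial_\ell^i\partial_{\ell'}^j(\ell\ell')^{-1/2}$ are non--zero multiples of distinct monomials and hence linearly independent.

We conclude that the projectors onto the $V_i$ commute pairwise. They have a common orthonormal eigenbasis, and by invariance we may take it to be the standard basis. All minors are then principal minors.

\subsection{Reduction to a Ring of Blocks}
\label{sec42}

Suppose that the index sets are not totally balanced. We choose a special cycle $I_1,\ldots,I_k$ with minimal $k$ and put all other exponents to zero.

Consider a point $v$ which lies in at least two, but not in all of these $k$ sets. There is an arc $I_i,I_{i+1},\ldots,I_{i'}$ of at least three sets such that $v$ lies in the first and the last one only. Together with the points $v_{i+1},\ldots,v_{i'}$ and $v$, it forms a special cycle. By minimality, the arc comprises all $k$ sets. Thus $v$ lies in exactly two sets, and they are neighbors.

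The points in at most one set are nest points, and we remove them with Eq.~\eqref{step}. The points in all sets are removed with (F1), which lowers $q$ by half their number and preserves the inequality $q>(N-1)/2$. These operations only produce gamma factors of the kind admitted in Lemma~\ref{lem1}. We are left with a partition of the indices into non--empty blocks $B_1,\ldots,B_k$ of sizes $b_i$, and with
\begin{align}
 \cM(a) &= \left\langle\prod_{i=1}^k{\det}^{a_i}S_{B_i\cup B_{i+1}}\right\rangle\ ,\qquad B_{k+1}=B_1\ , \label{ring}
\end{align}
where we renamed $\cM$, $N$ and $q$. The conclusion of Lemma~\ref{lem1} holds for this function. We label the blocks such that $b=b_1$ is the smallest size.

\subsection{A Polynomial and Its Factors}
\label{sec43}

Let $B$ be any block of the ring, with neighbors $B'$ and $B''$. Denote the exponents of $B\cup B'$ and $B\cup B''$ by $x,y\ge0$. Let all other exponents be non--negative integers, among them the exponents $n'$ and $n''$ of the other sets containing $B'$ and $B''$. We claim that
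\begin{align}
 \cM &= \Gamma_{|B|}(q+x+y)\,\Gamma_{|B'|}(q-|B|/2+x)\,\Gamma_{|B''|}(q-|B|/2+y)\,P(x,y)\ , \label{poly}
\end{align}
where $P$ is a polynomial of degree $d'=n'|B'|$ in $x$ and $d''=n''|B''|$ in $y$, in which the \emph{corner monomial} $x^{d'}y^{d''}$ occurs.

To prove this, we apply (F1) to $B$. The two minors containing $B$ give ${\det}^{x+y}S_B\,{\det}^xW_{B'}\,{\det}^yW_{B''}$. The product of the other minors is a polynomial $\Pi(W+Z^\dagger Z)$. We write $W=YCY^\dagger$ as in (F2). The powers of $\det W_{B'}$ and $\det W_{B''}$ raise the parameters of these two blocks by $x$ and $y$. This accounts for the gamma functions, and $P$ is a positive constant times the average of $\Pi$ with the raised parameters.

By Bartlett's decomposition, the elements of $Y$ are independent. The off--diagonal ones are centered Gaussians. The squares of the diagonal ones are gamma variables, with shapes shifted by $x$ in $B'$ and by $y$ in $B''$. The distribution of $C$ is invariant under conjugation with diagonal sign matrices, so only even powers of the diagonal elements of $Y$ contribute. Their moments are polynomials in $x$ and $y$, hence $P$ is a polynomial.

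Next, we multiply the rows and columns of $W+Z^\dagger Z$ in $B'$ by $x^{-1/2}$ and those in $B''$ by $y^{-1/2}$. This multiplies $\Pi$ by $x^{-d'}y^{-d''}$. As $x,y\to\infty$ independently, the two rescaled blocks of $Y$ tend to unit matrices and the corresponding columns of $Z$ tend to zero, with all moments. The limiting matrix is positive definite almost surely. Hence $x^{-d'}y^{-d''}P(x,y)$ has a finite, positive limit, which proves the claim.

We now put
\begin{align}
 a_k=x\ ,\qquad a_1=y\ ,\qquad a_2=\cdots=a_{k-1}=n\ ,
\end{align}
with a positive integer $n$. We write $\cM_n(x,y)$ for the function~\eqref{ring}, and $P_n(x,y)$ for the polynomial in Eq.~\eqref{poly} with $B=B_1$. By Lemma~\ref{lem1}, either (A) or (B) holds for all $P_n$, with $d$ and $\cD$ independent of $n$.

Call an irreducible complex factor $p$ of $P_n$ \emph{mixed} if it depends on both variables. Since $P_n$ contains its corner monomial, so does every factor. The homogeneous part of highest degree of a mixed factor is therefore a multiple of $x^iy^j$ with $i,j\ge1$. It follows that
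\begin{align}
 D_\xi p\neq0\qquad\textrm{for every}\quad\xi\neq0\ . \label{noinv}
\end{align}
In particular, no non--trivial translate of $p$ is proportional to $p$. We show that \emph{the sum of the degrees of the distinct mixed factors of $P_n$ is at most $d^2$}, where we take $d\ge1$.

In case (A), let $p$ have multiplicity $\nu$. The most singular term of $\cD\log P_n$ along $p=0$ is
\begin{align}
 \nu\,(-1)^{r-1}(r-1)!\;\frac{D_{\xi_1}p\cdots D_{\xi_r}p}{p^r}\ .
\end{align}
The factors in the numerator are non--zero and of lower degree than $p$, and thus not divisible by it. Every mixed factor hence divides the denominator of $\cD\log P_n$, whose degree is at most $d$.

In case (B), we group the mixed factors into orbits under integer translations, as in the theory of hypergeometric terms~\cite{AP}. Within one orbit, the translates which divide $P_n$ form a finite subset of $\mathbb{Z}^2$. The last element of each row of this subset, shifted once more in $x$, divides $P_n(x+1,y)$ but not $P_n(x,y)$. The number of occupied rows times the degree, summed over all orbits, is therefore at most $d$. The same holds for the columns. Since a subset has at most as many elements as the number of its rows times the number of its columns, the bound $d^2$ follows.

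Finally, consider the rational functions $P_n(x,j)/P_n(x,0)$ for $j=1,2,\ldots$. The factors of $P_n$ which only depend on $x$ cancel, and those which only depend on $y$ give constants. Every pole is thus a zero of $p(x,0)$ for a mixed factor $p$. These polynomials do not vanish identically, since $P_n(x,0)>0$ for $x\ge0$. We have shown:
\begin{align}
 \textrm{for each $n$, the functions $P_n(x,j)/P_n(x,0)$, $j\ge1$, together have at most $d^2$ poles.} \label{bound}
\end{align}
Here, poles are counted as distinct points of the complex $x$ plane.

\subsection{Application of Constantine's Integral}
\label{sec44}

We now exhibit one pole for each $j$. For a partition $\kappa$, let
\begin{align}
 (w)_\kappa &= \prod_{(r,s)\in\kappa}\big(w+s-1-(r-1)/2\big)\ ,
\end{align}
where the product runs over the boxes in row $r$ and column $s$. Let $\lambda$ be the rectangle with $b$ rows and $j$ columns, so that $(w)_\lambda=\Gamma_b(w+j)/\Gamma_b(w)$.

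We apply (F2) to $S$ and the blocks of the ring, and denote the blocks of $C$ by $C_{il}$. Then
\begin{align}
 \det S_{B_i\cup B_{i+1}}=u_i\det S_{B_i}\det S_{B_{i+1}}\ ,\qquad u_i=\det(\one-C_{i,i+1}C_{i+1,i})\ .
\end{align}
The diagonal blocks of $S$ are independent of $C$, and can be integrated out. Comparing with Eq.~\eqref{poly}, we find
\begin{align}
 g_{nj}(x) &:= \frac{\langle u_1^j\,u_2^n\cdots u_{k-1}^n\,u_k^x\rangle}{\langle u_2^n\cdots u_{k-1}^n\,u_k^x\rangle}
 \;\propto\;\frac{1}{(q+x)_\lambda}\,\frac{\cM_n(x,j)}{\cM_n(x,0)}\;\propto\;\frac{P_n(x,j)}{P_n(x,0)}\ , \label{g}
\end{align}
with positive constants of proportionality which do not depend on $x$. We also use Eq.~\eqref{poly} with $B=B_k$ and $B'=B_1$. It shows that $\cM_n(x,j)/\cM_n(x,0)$ is a polynomial in $x$ of degree at most $bj$. Hence
\begin{align}
 G_{nj}(x)=(q+x)_\lambda\,g_{nj}(x)\quad\textrm{is a polynomial of degree at most $bj$, for every $n$.} \label{G}
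\end{align}

To compute its limit for $n\to\infty$, we say that an $r\times s$ matrix $U$ has the distribution $\mathcal{P}(w)$ if its density on $U^\dagger U<\one$ is proportional to ${\det}^{w-(r+s+1)/2}(\one-U^\dagger U)$. Let $T_i=C_{1i}C_{i1}$, which is a $b\times b$ matrix. We show in~\ref{appB} that
\begin{align}
 C_{1i} &= C_{1,i+1}C_{i+1,i}+(\one-T_{i+1})^{1/2}\,U_i\,(\one-C_{i,i+1}C_{i+1,i})^{1/2}\ ,\qquad i=2,\ldots,k-1\ , \label{chain}
\end{align}
where all $C_{i+1,i}$, all $U_i$ and $C_{1k}$ are independent. The matrices $C_{i+1,i}$ and $C_{1k}$ have the distribution $\mathcal{P}(q)$, and the $b\times b_i$ matrix $U_i$ has the distribution $\mathcal{P}(q-b_{i+1}/2)$.

The weight $u_2^n\cdots u_{k-1}^nu_k^x$ in Eq.~\eqref{g} preserves this independence. It changes the distribution of the $C_{i+1,i}$ to $\mathcal{P}(q+n)$, and that of $C_{1k}$ to $\mathcal{P}(q+x)$. For $n\to\infty$, the $C_{i+1,i}$ tend to zero in probability. The variable $u_1=\det(\one-T_2)$ is a bounded, continuous function of all these matrices. For every $x\ge0$, we thus have
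\begin{align}
 g_{nj}(x)\longrightarrow g_j(x)=\left\langle{\det}^j(\one-T_2)\right\rangle\ ,\qquad
 T_i=(\one-T_{i+1})^{1/2}U_iU_i^\dagger(\one-T_{i+1})^{1/2}\ , \label{limit}
\end{align}
where the recursion starts from $T_k=C_{1k}C_{k1}$.

Let $U$ be a $b\times b'$ matrix with $b'\ge b$ and distribution $\mathcal{P}(w)$, where $w>(b+b'-1)/2$. Then $UU^\dagger$ has the matrix beta distribution with parameters $b'/2$ and $w-b'/2$. Constantine's integral~\cite{Constantine}, see also Theorem~7.2.10 of Ref.~\cite{Muirhead}, states that
\begin{align}
 \left\langle\mathcal{C}_\kappa(A\,UU^\dagger)\right\rangle &= \frac{(b'/2)_\kappa}{(w)_\kappa}\,\mathcal{C}_\kappa(A) \label{const}
\end{align}
for the zonal polynomials $\mathcal{C}_\kappa$ with at most $b$ rows and symmetric $A$. If $\kappa$ is a single column, this is a case of the Aomoto integral~\cite{Aomoto} used in Ref.~\cite{GS}. Equation~\eqref{const} applies to $C_{1k}$ and to all $U_i$, because $b\le b_i$ and $2q>N-1\ge b+b_i+b_{i+1}-1$. The ratio in it is positive.

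Let $\mathcal{V}$ be the space of symmetric polynomials in the $b$ eigenvalues of $T$ which have degree at most $j$ in each of them. The zonal polynomials are triangular with respect to the symmetric monomials. Hence the $\mathcal{C}_\kappa$ with $\kappa\subseteq\lambda$ form a basis of $\mathcal{V}$. The only one of total degree $bj$ is $\mathcal{C}_\lambda$, a multiple of ${\det}^jT$. We call its coefficient the top coefficient.

The substitution $T\to\one-T$ preserves $\mathcal{V}$ and multiplies the top coefficient by $(-1)^{bj}$. By Eq.~\eqref{const}, the average over $U_i$ maps $\mathcal{C}_\kappa(T_i)$ to a positive multiple of $\mathcal{C}_\kappa(\one-T_{i+1})$. We start from ${\det}^j(\one-T_2)$ and average over $U_2,\ldots,U_{k-1}$. The result is an element $\sum_\kappa c_\kappa\mathcal{C}_\kappa(T_k)$ of $\mathcal{V}$ with $c_\lambda\neq0$, and the $c_\kappa$ do not depend on $x$. The last average gives
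\begin{align}
 G_j(x):=(q+x)_\lambda\,g_j(x) &= \sum_{\kappa\subseteq\lambda}c_\kappa\,\mathcal{C}_\kappa(\one_b)\,(b_k/2)_\kappa\,\frac{(q+x)_\lambda}{(q+x)_\kappa}\ . \label{Gj}
\end{align}
The factor of $(q+x)_\lambda$ which belongs to the corner box $(b,j)$ vanishes at
\begin{align}
 x_j &= -q-j+(b+1)/2\ .
\end{align}
No proper subpartition of $\lambda$ contains this box. Only the term $\kappa=\lambda$ of Eq.~\eqref{Gj} survives at $x=x_j$, and therefore $G_j(x_j)\neq0$.

The polynomials~\eqref{G} have bounded degree and converge to $G_j$ for all $x\ge0$, hence their coefficients converge. Thus $G_{nj}(x_j)\neq0$ for all large $n$, which means that $g_{nj}$ has a pole at $x_j$. We choose $n$ so large that this holds for $j=1,\ldots,d^2+1$. The $x_j$ are distinct, and by Eq.~\eqref{g} we have a contradiction to~\eqref{bound}. The index sets must be totally balanced.

\subsection{Results}
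\label{sec45}

We restore the matrix $R$ and collect our findings.

\begin{theorem}
\label{thm2}
Fix $q>(N-1)/2$, a positive definite real $N\times N$ matrix $R$, and real matrices $F_1,\ldots,F_m$ of full column rank. The following statements about the integral~\eqref{M} are equivalent.
\begin{enumerate}
\item[(i)] $\cM$ is of product type~\eqref{prod}.
\item[(ii)] $\cM$ is of recursion type~\eqref{rec}.
\item[(iii)] The vector with components $\log\det(F_i^\dagger SF_i)$ has the distribution of an affine image of finitely many independent real random variables.
\item[(iv)] There is an orthonormal basis of $\mathbb{R}^N$ such that the column space of each $R^{-1/2}F_i$ is spanned by a subset $I_i$ of it, and the family $I_1,\ldots,I_m$ is totally balanced.
\end{enumerate}
If they hold, $\cM$ is given by Eqs.~\eqref{white} and~\eqref{main}.
\end{theorem}

Indeed, (iv) implies the other three statements by Theorem~\ref{thm1}. Statement (iii) implies (i), because $\cM$ is the moment generating function of that vector. Each of (i) and (ii) implies (iv) by Secs.~\ref{sec41} to~\ref{sec44}.

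For principal minors $\det S_I$, $I\in\cH$, of a correlated Wishart matrix, the criterion can be read off directly. Two of the projectors commute if and only if the subspaces are orthogonal after their intersection is removed. With $\Omega=R^{-1}$, this is the condition
\begin{align}
 \Omega_{I\setminus J,\,J\setminus I} &= \Omega_{I\setminus J,\,I\cap J}\;\Omega_{I\cap J}^{-1}\;\Omega_{I\cap J,\,J\setminus I}\qquad\textrm{for all}\quad I,J\in\cH\ , \label{lci}
\end{align}
whose right hand side is zero for disjoint sets. These are conditional independence relations of the kind studied by Andersson and Perlman~\cite{AnP}. If they hold, the family in (iv) equals $\cH$ up to a relabeling, since the sizes of all intersections agree. Hence, \emph{a closed form exists if and only if $\cH$ is totally balanced and Eq.~\eqref{lci} holds.} It exists for all $R$ if and only if $\cH$ is a chain. The classical formula for nested minors is thus the only one for principal minors which holds with arbitrary correlations.

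For $N\ge3$, the complements of three points form a special cycle. Consequently, Eq.~\eqref{two} has no extension in closed form to three diagonal elements of $S^{-1}$ with free powers and free $q$. This identifies an obstruction which first appears at the third matrix moment. It concerns the dependence on the powers. For fixed integer powers, the averages are known to be rational in $q$~\cite{Matsumoto}.

The triangle also illustrates the r\^ole of the assumption on $q$. For $N=3$ and $R=\one$, Eq.~\eqref{chain} gives
\begin{align}
 \frac{\langle u_1\,u_2^y\,u_3^x\rangle}{\langle u_1\rangle\langle u_2^y\rangle\langle u_3^x\rangle} &= 1-\frac{1}{(2q-1)^2}\,\frac{xy}{(x+q)(y+q)}\ .
\end{align}
The numerator is an irreducible quadratic for $q>1$. At $q=1$, it loses its corner monomial and becomes $x+y+1$. This value describes a singular Wishart matrix, built from three vectors in a plane. In that case, a closed form for all exponents does exist, it is equivalent to Dixon's summation formula~\cite{Dixon}. The inequality $q>(N-1)/2$ in Theorem~\ref{thm2} can therefore not be relaxed to include equality.

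\section{Conclusions}
\label{sec5}

We classified the real Ingham--Siegel integrals with free powers of minors which have a closed form. For non--singular Wishart matrices, product formulas, first order recursions and representations by independent variables all exist in exactly the same cases. These are the cases in which the whitened subspaces are given by a totally balanced family of subsets of an orthonormal basis. One formula in terms of the M\"obius function covers them all, including the integral of Guhr and Schell. Thus, no refinement of the integration technique can yield further closed forms for free exponents. The totally balanced ensembles also provide algebraic Wishart models with many shape parameters, whose matrix moments can be computed recursively.

The two obstructions are of different kinds. Non--commuting projectors produce a square root in the asymptotics for large exponents. A special cycle produces irreducible factors which depend on two exponents, and whose total degree grows without bound with the others.

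Several questions remain. We did not consider finite sums of closed forms, nor integrals in which the exponents are tied to each other. Singular Wishart matrices have additional closed forms, as Dixon's formula shows, and their classification is open. We expect our arguments to extend to the unitary and the symplectic case, but we did not work this out.

\appendix

\section{Restriction to Two Exponents}
\label{appA}

We prove Lemma~\ref{lem1}. Let $\cM$ be of product type. We shrink the open set such that $Q$ has neither zeros nor poles in it. For every $l$, there is a vector $\xi_l\neq0$ in the $(x,y)$ plane with $\ell_l(\xi_l)=0$. Adding trivial factors, we may assume $r\ge2$. A finite difference along $\xi_l$ annihilates $\log|f_l(\ell_l(a))|$, whatever the function $f_l$ is. The product of these differences hence annihilates the smooth function $\log\cM-\log|Q|$. Letting the steps tend to zero, we find that $\cD\log\cM=\cD\log|Q|$ is rational in all exponents. By analyticity, this holds in a neighborhood of the closed orthant.

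Let $\cM$ be of recursion type. The trace of $S$ is gamma distributed with shape $Nq$ and independent of $S/\tr S$. Therefore
\begin{align}
 \cM(a)=\frac{\Gamma(Nq+\sum_ip_ia_i)}{\Gamma(Nq)}\,\cM_0(a)\ ,\qquad
 \cM_0(a)=\left\langle\prod_{i=1}^m\left(\frac{\det S_{V_i}}{(\tr S)^{p_i}}\right)^{a_i}\right\rangle\ .
\end{align}
The function $\cM_0$ is holomorphic and bounded by one for $\textrm{Re}\,a_i\ge0$. Equation~\eqref{rec} becomes a recursion for $\cM_0$ with polynomial coefficients. The difference of its two sides grows at most polynomially and vanishes at the non--negative integers. By Carlson's theorem, applied to one variable after the other, it vanishes identically. Thus $\cM(a+e_i)/\cM(a)$ is rational in all exponents.

In both cases, we have an identity $Q'h=Q''$ with polynomials $Q'\neq0$ and $Q''$, and with a function $h$ which is analytic near the closed orthant. We now fix the remaining exponents. If $Q'$ vanishes identically on the resulting plane, we apply a derivative $\partial$ in the remaining exponents, of the lowest order for which $\partial Q'$ does not. By Leibniz' rule, $(\partial Q')h=\partial Q''$ on the plane. The restriction of $h$ is therefore always rational, and its degree is at most the larger of the degrees of $Q'$ and $Q''$. This gives (A) and (B), respectively.

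A factor $\Gamma(\alpha x+\beta y+\gamma)$ is removed in case (A) by one more derivative, along a vector which annihilates $\alpha x+\beta y$. In case (B), it changes the two ratios by polynomials of degree $\alpha$ and $\beta$.

\section{Independent Coordinates for the Ring}
\label{appB}

We derive Eq.~\eqref{chain}. Let an $r\times s$ matrix $U$ have the distribution $\mathcal{P}(w)$. Denote its first $r_1$ rows by $U'$, and write the other rows as $U''(\one-U'^\dagger U')^{1/2}$. Then
\begin{align}
 \det(\one-U^\dagger U) &= \det(\one-U'^\dagger U')\det(\one-U''^\dagger U'')\ ,
\end{align}
and the Jacobian is ${\det}^{(r-r_1)/2}(\one-U'^\dagger U')$. Hence $U'$ and $U''$ are independent, with distributions $\mathcal{P}(w)$ and $\mathcal{P}(w-r_1/2)$.

We remove the blocks $B_2,\ldots,B_{k-1}$ from $C$ one after the other. Before $B_i$ is removed, the matrix has some size $N_i$ and a density proportional to ${\det}^{q-(N_i+1)/2}C$. Let $C^-$ be the matrix without $B_i$, with its blocks ordered such that $B_{i+1}$ and $B_1$ come first. We write $C^-=\Lambda\Lambda^\dagger$, where $\Lambda$ is block lower triangular with the upper left corner
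\begin{align}
 \begin{bmatrix}\one & 0\\ C_{1,i+1} & (\one-T_{i+1})^{1/2}\end{bmatrix}\ .
\end{align}
We write the off--diagonal part of the block column $B_i$ as $\Lambda U$. Then $\det C=\det C^-\det(\one-U^\dagger U)$, and the Jacobian is ${\det}^{b_i/2}C^-$. Thus $U$ is independent of $C^-$ and has the distribution $\mathcal{P}(q)$, while $C^-$ has a density of the same form as before.

We split off the first $b_{i+1}$ rows of $U$ as above. They are $U'=C_{i+1,i}$. Let $U_i$ consist of the first $b$ rows of $U''$. It is independent of $U'$ and has the distribution $\mathcal{P}(q-b_{i+1}/2)$. The rows of $\Lambda U$ which belong to $B_1$ give Eq.~\eqref{chain}. After the last step, only $B_1$ and $B_k$ are left, and $C_{1k}$ has the distribution $\mathcal{P}(q)$.

\end{document}
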